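# The Sharp Restricted Isometry Threshold for Piecewise Sparse Recovery via Piecewise OMP

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Zhong and Li on the piecewise greedy method P_OMP assumes $\delta_{3s}\le 0.1$. We determine the optimal constant. There is a number $\delta_*=0.6303\ldots$, defined by an explicit minimax problem, such that the unmodified algorithm recovers every piecewise sparse signal, with geometric error decay and robustly to noise, whenever $\delta_{3s}<\delta_*$. The isometry is needed only on piecewise sparse vectors, and no constant depends on the number of pieces. For every sparsity pattern with at least two pieces, one of which has sparsity at least three, $\delta_*$ cannot be replaced by any larger number.

**Keywords** piecewise sparse; sparsity in levels; greedy algorithms; restricted isometry constant

**MR(2010) Subject Classification** 90C25; 94A12

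## 1. Introduction

Let a signal $x^*\in\mathbf R^n$ be observed through
$$b=Ax^*+e,\tag{1.1}$$
where $A\in\mathbf R^{m\times n}$ is known and $e$ is an arbitrary noise vector. The index set is divided into pieces $D_1,\dots,D_N$, and integers $1\le s_i\le|D_i|$ are given. A vector is *piecewise sparse* if it has at most $s_i$ nonzero entries in $D_i$ for every $i$. We write $s=s_1+\dots+s_N$. The same model is also known as sparsity in levels [2, 3].

Zhong and Li [1] introduced P_OMP for this model. Each iteration adds $s_i$ candidate indices in the $i$-th piece, solves one least-squares problem, and prunes each piece back to $s_i$ entries. Their main theorem gives geometric decay of the error, up to the noise level, when the restricted isometry constant (RIC) satisfies $\delta_{3s}\le0.1$.

Much weaker conditions are known for related methods. The closest are CoSaMP [4], which adds $2s$ candidates, and subspace pursuit (SP) [5], which solves a second least-squares problem after pruning. Others are iterative hard thresholding (IHT) and hard thresholding pursuit (HTP). The best published bounds of these orders that we know are as follows.

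| Algorithm | Sufficient condition | Source |
|---|---|---|
| P_OMP | $\delta_{3s}\le0.1$ | Zhong and Li [1] |
| SP | $\delta_{3s}<0.4859$ | Song, Xia and Liu [6] |
| CoSaMP | $\delta_{4s}<0.5102$ | Zhao and Luo [7] |
| HTP | $\delta_{3s}<1/\sqrt3\approx0.577$ | Foucart [8] |
| IHT | $\delta_{3s}<(\sqrt5-1)/2\approx0.618$ | Zhao and Luo [7] |
| **P_OMP** | $\delta_{3s}<\delta_*=0.6303\ldots$ | **Theorem 3.1** |

For piecewise signals, Adcock, Brugiapaglia and King-Roskamp [3] analysed versions of IHT and CoSaMP under the RIC in levels. Their bounds are $1/\sqrt3$ and $0.478$, at orders three and four times the sparsity supplied to the algorithm. For ordinary sparsity, $\ell^1$ minimization has the larger sharp threshold $\delta_{3s}<\sqrt{2/3}$ [9], but its condition on the RIC in levels necessarily deteriorates with the number of pieces [2]. The optimal bound for a given greedy method is posed in [7] as an open question for IHT and CoSaMP.

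We answer that question for P_OMP. Theorem 3.1 proves robust recovery below $\delta_*$ for every sparsity pattern, using only the RIC in levels. Theorem 4.1 shows that, when $N\ge2$ and $\max_i s_i\ge3$, recovery can fail under any larger bound, even without noise and from the initial point $0$. We also improve the one-step estimate of [1]: under its hypothesis, the constants $(0.75,\,7.5)$ become $(0.22,\,3.7)$.

The usual analysis bounds the loss in each step of an iteration separately. We instead construct one potential, involving both the error and the proxy, that decreases over a full iteration. The use of the residual as a potential for two-stage thresholding appears in [10]. Combining quadratic inequalities with optimized multipliers, and reading a worst case off the optimality conditions, follows the approach of [11, 12] to first-order methods.

**Organization.** Section 2 recalls the algorithm and defines $\delta_*$. Section 3 proves the recovery guarantees. Section 4 constructs the matching examples, and Section 5 lists what remains open.

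## 2. Preliminaries

**Notation.** The norm $\|\cdot\|$ is the Euclidean or spectral norm. For an index set $V$, we put $|V|_i=|V\cap D_i|$, and $z_V$ is the vector $z$ with its entries outside $V$ set to zero. The operator $\mathcal H$ keeps $s_i$ entries of largest magnitude in each $D_i$, with ties broken arbitrarily. Thus $\mathcal H(z)$ is a nearest piecewise sparse vector to $z$.

**Definition 2.1** ([2]) *A set $U$ is admissible if $|U|_i\le3s_i$ for all $i$. The piecewise RIC of order $(3s_1,\dots,3s_N)$ is*
$$\delta^{\rm pw}=\max_{U\text{ admissible}}\|A_U^TA_U-I\|.$$

The ordinary constant $\delta_{3s}$ is the same maximum over all $|U|\le3s$, so $\delta^{\rm pw}\le\delta_{3s}$. We measure the noise by
$$\mathcal E=\max_{U\text{ admissible}}\|A_U^Te\|\le\sqrt{1+\delta^{\rm pw}}\,\|e\|.$$

**Algorithm 1: P_OMP** ([1]). Start from $x^0=0$. For $k=0,1,\dots$:

1. $\Omega=\operatorname{supp}\mathcal H(A^T(b-Ax^k))$ (identification);
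2. $\Lambda=\Omega\cup\operatorname{supp}x^k$ (support merger);
3. $u=\arg\min\{\|b-Az\|:\operatorname{supp}z\subseteq\Lambda\}$ (estimation);
4. $x^{k+1}=\mathcal H(u)$ (pruning).

Theorem 3.1 of [1] states that, for piecewise sparse $x^*$ and $\delta_{3s}\le0.1$,
$$\|x^*-x^{k+1}\|\le0.75\|x^*-x^k\|+7.5\|e\|.\tag{2.1}$$

**The threshold.** Let
$$\Delta\in[\Delta_0,\Delta_1]=[0.3973,\,0.3974],\qquad(\nu,\Gamma)\in\mathcal B=[0.17,0.22]\times[1.1,1.4].$$
Put $\kappa=1-\Delta$ and
$$P=\frac{(\Gamma+\Delta)^2}{4\Gamma},\quad \lambda=\frac{\Gamma^2-\Delta^2}{4\Gamma},\quad \mu=\frac{\Gamma}{\Gamma+(1-\nu)^2},\quad R=\frac{P+\nu^2}{\kappa},\quad \eta=\frac{\nu-\lambda}{\kappa}.$$
Then
$$\lambda^2=P(P-\Delta),\qquad 2P+2\lambda-\Delta=\Gamma.\tag{2.2}$$
By monotonicity in each parameter,
$$0.509\le P\le0.577,\quad \Gamma-P\ge0.59,\quad 0.61\le\mu\le0.7,\quad 0.89\le R\le1.04,\quad|\eta|\le0.26.\tag{2.3}$$
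Define
$$q(\alpha,\beta)=R\alpha^2+2\eta\alpha\beta+\beta^2,$$
$$H(\alpha,\beta)=2R\alpha+2\nu\beta-\kappa R-q(\alpha,\beta)-\mu(\alpha+\beta)^2,$$
$$f(\Delta)=\min_{(\nu,\Gamma)\in\mathcal B}\ \max_{\alpha,\beta\in\mathbf R}H(\alpha,\beta).$$
Since $q\ge0.63(\alpha^2+\beta^2)$, the maximum is attained at a unique point and $f$ is continuous.

**Definition 2.2** *Let $\Delta_*$ be the least zero of $f$ in $[\Delta_0,\Delta_1]$, and put $\delta_*=\sqrt{\Delta_*}$.*

**Lemma 2.3** *The zero $\Delta_*$ exists, and $0.6303<\delta_*<0.6304$. At $\Delta=\Delta_*$, let $(\nu,\Gamma)$ attain the minimum and let $(\alpha_*,\beta_*)$ maximize the corresponding $H$. Put $\tau=-\beta_*/\alpha_*$. Then $(\nu,\Gamma)$ is interior to $\mathcal B$,*
$$|\alpha_*-0.618|\le0.011,\qquad|\beta_*+0.073|\le0.011,\qquad0.09\le\tau\le0.14,\tag{2.4}$$
*and for all real $\alpha,\beta$,*
$$q(\alpha,\beta)-\mu(\tau\alpha+\beta)^2\ge0.4\alpha^2+0.02\beta^2,\tag{2.5}$$
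$$H(\alpha,\beta)+\mu(\tau\alpha+\beta)^2\le0.\tag{2.6}$$

**Proof** At $(\Delta,\nu,\Gamma)=(\Delta_0,0.2,1.25)$ we have, with coefficients rounded to eight decimals,
$$\kappa H=-0.98133057\alpha^2-0.63536114\alpha\beta-1.00131111\beta^2+1.16543892\alpha+0.24108\beta-0.35120502.$$
The nonconstant part has maximum $0.35118\ldots$, so $f(\Delta_0)<0$.

For a lower bound, introduce a variable $c$ and write
$$a=\Delta-(1-\alpha)^2,\qquad\zeta=\alpha+\beta-(1-\nu)c.$$
We have $\mu(\alpha+\beta)^2=\min_c(\zeta^2+\Gamma c^2)$, attained at $c=(1-\mu)(\alpha+\beta)/(1-\nu)$. Hence $\kappa H=\max_cK$, where
$$\begin{aligned}K={}&a\nu^2+2\nu\beta(\kappa-\alpha)-\kappa(\beta^2+\zeta^2)+\frac{a\Delta}2\\&+\frac\Gamma4(a+2\alpha\beta-4\kappa c^2)+\frac{\Delta^2}{4\Gamma}(a-2\alpha\beta).\end{aligned}\tag{2.7}$$
Fix $(\alpha,\beta,c)=(0.618,-0.073,0.23)$. Then $a>0>\alpha\beta$, so
$$\partial_\Delta K=P+(\nu-\beta)^2+\zeta^2+\Gamma c^2+\frac{a(\Gamma+\Delta)}{2\Gamma}-\frac{\alpha\beta\Delta}{\Gamma}\ge\frac12.$$
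At $\Delta=\Delta_0$, again to eight decimals,
$$K=0.21949317\nu^2-0.08509743\nu-0.01307885+0.00840417\,\Gamma+0.01348032/\Gamma.$$
Completing squares gives
$$\kappa H(0.618,-0.073)\ge0.219(\nu-\nu_0)^2+0.0084\frac{(\Gamma-\Gamma_0)^2}{\Gamma}+\frac{\Delta-\Delta_0}2-4\cdot10^{-5},\tag{2.8}$$
where $\nu_0=0.1938\ldots$ and $\Gamma_0=1.266\ldots$. The right side is positive when $\Delta=\Delta_1$, so $f(\Delta_1)>0$ and $\Delta_*$ exists. On the boundary of $\mathcal B$ one of the first two terms exceeds $10^{-4}$, so the minimizer at $\Delta_*$ is interior.

At this minimizer $\max H=0$. With $\alpha'=\alpha-\alpha_*$ and $\beta'=\beta-\beta_*$, this means
$$H(\alpha,\beta)=-q(\alpha',\beta')-\mu(\alpha'+\beta')^2.\tag{2.9}$$
At $(\alpha,\beta)=(0.618,-0.073)$, (2.8) and (2.9) give $0.6\cdot0.63(\alpha'^2+\beta'^2)\le4\cdot10^{-5}$. This proves (2.4).

Next, $R-\mu\tau^2-0.4\ge0.47$, $\;1-\mu-0.02\ge0.28$ and $|\eta-\mu\tau|\le0.36$. Since $0.47\cdot0.28>0.36^2$, (2.5) follows. Finally $\tau\alpha+\beta=\tau\alpha'+\beta'$, so (2.9) and (2.5) imply (2.6). □

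From now on $\Delta=\Delta_*$, the parameters are those of Lemma 2.3, and $\theta=1-\tau$. Note that $\mu\kappa\theta\ge0.3$.

## 3. Analysis of P_OMP iteration

Throughout this section $x^*$ is piecewise sparse and $b$ is given by (1.1).

**Theorem 3.1** *Suppose that $\varepsilon:=\delta_*-\delta^{\rm pw}>0$. Then for every piecewise sparse starting point $x^0$ and every $k\ge0$, the iterates of P_OMP satisfy*
$$\|x^*-x^k\|\le5\Big(1+\frac{\varepsilon}{110}\Big)^{-k/2}\|x^*-x^0\|+\frac{110}{\varepsilon}\,\mathcal E.\tag{3.1}$$
*If $e=0$, then $x^k=x^*$ after finitely many iterations.*

We first define the potential, and then follow the steps of one iteration.

**Residual.** We represent the noise by an extra coordinate, with index $0$, which the algorithm never selects. Put $\delta'=\delta_*-\varepsilon/2\ge\delta_*/2$ and
$$t=\mathcal E\sqrt{\frac2{\delta'\varepsilon}},\qquad \varphi=\frac{A^Te}{t},\qquad G=\begin{pmatrix}1&\varphi^T\\ \varphi&A^TA\end{pmatrix},\qquad\bar x=\begin{pmatrix}t\\x^*\end{pmatrix}.$$
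If $\mathcal E=0$, then $A^Te=0$ and we take $\varphi=0$. Vectors $z\in\mathbf R^n$ are extended by $z_0=0$. On the coordinates $1,\dots,n$, the vector $G(\bar x-z)$ equals the proxy $A^T(b-Az)$.

Let $U$ be the union of $\{0\}$ and an admissible set. The norm of the principal submatrix $(G-I)_{UU}$ is at most the largest eigenvalue of
$$\begin{pmatrix}0&\sqrt{\delta'\varepsilon/2}\\ \sqrt{\delta'\varepsilon/2}&\delta^{\rm pw}\end{pmatrix},$$
which is $\delta'$. For $v$ supported in $U$ it follows that
$$\begin{aligned}\mathcal R_U(v)&:=2\langle Gv,v\rangle-\kappa\|v\|^2-\|(Gv)_U\|^2\\&=\delta_*^2\|v\|^2-\|((G-I)v)_U\|^2\ge(\delta_*^2-\delta'^2)\|v\|^2\ge0.47\,\varepsilon\|v\|^2.\end{aligned}\tag{3.2}$$

Fix $S\subseteq\{1,\dots,n\}$ containing $\operatorname{supp}x^*$, with $|S|_i=s_i$ for all $i$. A *state* is a piecewise sparse vector $x$, with support $T$, together with a set $Y\subseteq\{1,\dots,n\}$ such that
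$$Y\cap(S\cup T)=\emptyset,\qquad|Y|_i\le|S\cap T|_i\quad\text{for all }i.$$
The set $Y$ is used only in the analysis. It records some of the indices discarded in the preceding iteration, and initially it is empty.

With $h=\bar x-x$ and $g=Gh$, the potential of the state is $\Psi=\Phi-\Upsilon$, where
$$\Phi=\mu\big(2\langle g,h\rangle-\kappa\tau\|h\|^2\big),$$
$$\Upsilon=\mu\|g_{S\cup T}\|^2+\tfrac14\|g_Y\|^2-\|(g-\nu h)_T\|^2-P\|h_{S\cap T}\|^2.$$

**Lemma 3.2** *Every state satisfies $0.3\|h\|^2\le\Psi\le5\|h\|^2$.*

**Proof** Take $U=\{0\}\cup S\cup T\cup Y$. Since $\Upsilon\le\mu\|g_U\|^2$, we have $\Psi\ge\mu\mathcal R_U(h)+\mu\kappa\theta\|h\|^2\ge0.3\|h\|^2$. Since $\|(g-h)_U\|\le0.631\|h\|$, we also have
$$\Psi\le\big(1.4\cdot1.631+(0.631+0.83)^2+0.577\big)\|h\|^2\le5\|h\|^2.\qquad\square$$

Consider one iteration from the state $(x,Y)$. It produces $\Omega$, $\Lambda$, $u$, and the next iterate $x^+$ with support $T^+$. Put
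$$w=\bar x-u,\qquad d=u-x^+,\qquad r=Gw,\qquad\gamma=Gd,$$
so that $h^+=w+d$ and $g^+=r+\gamma$. Also put
$$M=S\setminus\Lambda,\qquad B=(S\cap\Lambda)\setminus T^+,\qquad Z=Y\setminus\Lambda.$$
Thus $M$ consists of the true indices that are missed, and $B$ of those that are pruned.

**Piecewise Identification.** The proxy need not vanish on $T$, so the algorithm may select false indices that it already holds. The set $J$ below accounts for this loss.

**Lemma 3.3** *There is a set $J\subseteq(\Omega\cap T)\setminus S$, with $|J|_i\le|M|_i$ for all $i$, such that*
$$\Upsilon\le\mu\|g_\Lambda\|^2+\tfrac14\|g_Z\|^2+\tfrac18\|h_J\|^2.$$

**Proof** Let $\Omega'=\Omega\setminus(Y\cup(S\setminus T))$. In a piece with $|\Omega|_i=s_i$,
$$|\Omega'|_i\ge s_i-|S\cap T|_i-\big(|S\setminus T|_i-|M|_i\big)=|M|_i.$$
Choose $|M|_i$ indices of $\Omega'$ in each such piece, and let $\Theta$ be the set of all chosen indices. In a piece with $|\Omega|_i<s_i$, the vector $g$ vanishes on $M$. The selection rule therefore gives $\|g_M\|\le\|g_\Theta\|$.

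The sets $(S\cup T)\setminus M$, $\;Y\setminus Z$ and $\Theta\setminus T$ are disjoint subsets of $\Lambda$. Since $\mu\ge\frac14$,
$$\mu\|g_{S\cup T}\|^2+\tfrac14\|g_Y\|^2\le\mu\|g_\Lambda\|^2+\tfrac14\|g_Z\|^2+\mu\|g_{\Theta\cap T}\|^2.$$
For $j\in\Theta\cap T$, maximizing over $g_j$ gives
$$\mu g_j^2-(g_j-\nu h_j)^2\le\frac{\mu\nu^2}{1-\mu}h_j^2\le\tfrac18h_j^2.$$
If $j\in S$, this is absorbed by the term $-Ph_j^2$ of $\Upsilon$. Hence $J=(\Theta\cap T)\setminus S$ has the required properties. □

**Support Merger.** Since $J\subseteq\Omega\cap T$, each index of $J$ reduces the size of the merged set:
$$|S\cup\Lambda|_i\le2s_i+|M|_i-|J|_i.\tag{3.3}$$
For the rest of the iteration we take
$$U=\{0\}\cup S\cup\Lambda\cup Y=\{0\}\sqcup M\sqcup\Lambda\sqcup Z.$$
The set $U\setminus\{0\}$ is admissible, because each of $T$, $\Omega$ and $(S\setminus T)\cup Y$ has at most $s_i$ indices in $D_i$. We write $\mathcal R=\mathcal R_U$.

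**Piecewise Estimation.** The normal equations give $r_\Lambda=0$. Both $d$ and $h-w=u-x$ are supported in $\Lambda$, so
$$\langle\gamma,w\rangle=\langle r,d\rangle=0,\qquad\langle r,h\rangle=\langle r,w\rangle=\langle r,h^+\rangle.\tag{3.4}$$
For $j\in U$ define
$$Q_j=2Rr_jw_j+2\gamma_j(\nu w_j+d_j)-\kappa q(w_j,d_j)-q(r_j,\gamma_j)+\mu(\tau r_j+\gamma_j)^2.$$

**Lemma 3.4** *We have*
$$\Phi^+-\Phi+0.4\mathcal R(w)\le\sum_{j\in U}Q_j-\mu\|(g-\theta r)_U\|^2-\tfrac14\|(h-w)_T\|^2.$$

**Proof** Let $\mathcal R(\cdot,\cdot)$ be the symmetric bilinear form associated with $\mathcal R$. It is positive semidefinite by (3.2). The trace of a product of two positive semidefinite matrices is nonnegative, so (2.5) gives
$$0.4\mathcal R(w)\le R\,\mathcal R(w)+2\eta\mathcal R(w,d)+\mathcal R(d)-\mu\mathcal R(\tau w+d).$$
By (3.4), the first three terms on the right sum to $\sum_UQ_j-\mu\|(\tau r+\gamma)_U\|^2$. Also $\tau w+d=h^+-\theta w$. Adding $\mu\mathcal R(h-\theta w)\ge0$, we get
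$$0.4\mathcal R(w)\le\sum_UQ_j-\mu\|(\tau r+\gamma)_U\|^2+\mu\big[\mathcal R(h-\theta w)-\mathcal R(h^+-\theta w)\big].\tag{3.5}$$
We use (3.4) and the identity
$$\|z-\theta w\|^2=\tau\|z\|^2+\theta\|z-w\|^2-\tau\theta\|w\|^2$$
for $z=h$ and $z=h^+$. The last term of (3.5) then equals
$$\Phi-\Phi^+-\mu\kappa\theta\big(\|h-w\|^2-\|d\|^2\big)-\mu\|(g-\theta r)_U\|^2+\mu\|(\tau r+\gamma)_U\|^2.$$
Since $u_T$ is piecewise sparse, $\|d\|\le\|u-u_T\|$. Therefore $\|h-w\|^2-\|d\|^2\ge\|(h-w)_T\|^2$. The lemma follows from $\mu\kappa\theta\ge\frac14$. □

**Piecewise Pruning.** The saving in (3.3) now compensates for the set $J$.

**Lemma 3.5** *There is a partition $\Lambda\setminus(S\cup T^+)=X\sqcup Y^+$ such that $(x^+,Y^+)$ is a state and*
$$\|w_J\|^2+\|d_B\|^2+\|d_X\|^2\le\|w_{T^+\setminus S}\|^2.$$

**Proof** In each piece, put into $Y^+$ as many indices of $\Lambda\setminus(S\cup T^+)$ as the bound $|Y^+|_i\le|S\cap T^+|_i$ allows. Let $X$ contain the rest. The claim is equivalent to
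$$\|u_J\|^2+\|u_B\|^2+\|u_X\|^2\le\|u_{T^+\setminus S}\|^2,$$
and we prove it in each piece. If $|T^+|_i<s_i$, then $u$ vanishes on $D_i\setminus T^+$ and the claim is immediate.

If $|T^+|_i=s_i$, then $|S\cup T^+|_i+|S\cap T^+|_i=2s_i$. By (3.3) and $|J|_i\le|M|_i$,
$$|X|_i=\max\{0,\,|S\cup\Lambda|_i-2s_i\}\le|M|_i-|J|_i.$$
Hence
$$|J|_i+|B|_i+|X|_i\le|M|_i+|B|_i=|S\setminus T^+|_i=|T^+\setminus S|_i.$$
Cancel the terms indexed by $J\cap T^+$ from both sides. The remaining terms on the left, counted with repetition, are no more numerous than those on the right. Each has its index outside $T^+$, so it is no larger than any term on the right. □

**Proof of Theorem 3.1** We add Lemmas 3.3 and 3.4, use $r_\Lambda=0$ and
$$\tfrac18\|h_J\|^2\le\tfrac14\|(h-w)_T\|^2+P\|w_J\|^2,$$
and apply Lemma 3.5. This gives
$$\begin{aligned}\Psi^+-\Psi+0.4\mathcal R(w)\le{}&\sum_UQ_j-\Upsilon^++\tfrac14\|g_Z\|^2-\mu\|(g-\theta r)_Z\|^2\\&+P\big(\|w_{T^+\setminus S}\|^2-\|d_B\|^2-\|d_X\|^2\big).\end{aligned}\tag{3.6}$$
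The right side is a sum of contributions $\Xi_j$ over
$$U=T^+\sqcup B\sqcup X\sqcup Y^+\sqcup M\sqcup Z\sqcup\{0\}.$$
We bound them in turn, omitting the subscript $j$.

On $\Lambda$ we have $r=0$. Since $\kappa q(w,d)=(\nu w+d)^2+Pw^2-2\lambda wd-\Delta d^2$, there
$$Q=\mu\gamma^2-(\gamma-\nu w-d)^2-Pw^2+2\lambda wd+\Delta d^2.$$
We also use the Cauchy–Schwarz inequality in the form
$$(\gamma-(1-\nu)d)^2+Cd^2\ge\frac{C}{C+(1-\nu)^2}\,\gamma^2\qquad(C>0).\tag{3.7}$$

1. On $T^+$ we have $d=0$, and $\Xi=Q-\mu\gamma^2+(\gamma-\nu w)^2+Pw^2=0$.

2. On $B$, (2.2) gives
$$\Xi=Q-\mu\gamma^2-Pd^2=-(\gamma-\nu w-d)^2-P(w-\lambda d/P)^2\le0.$$

3. On $X$ we have $w=-d$. By (2.2), (3.7) and the definition of $\mu$,
$$\Xi=Q-Pd^2=\mu\gamma^2-(\gamma-(1-\nu)d)^2-\Gamma d^2\le0.$$

4. On $Y^+$ we again have $w=-d$, and
$$\Xi=(\mu-\tfrac14)\gamma^2-(\gamma-(1-\nu)d)^2-(\Gamma-P)d^2\le0.$$
This follows from (3.7), because $\mu-\frac14\le0.45<0.59/(0.59+0.83^2)$.

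5. On $M$ we have $d=0$ and $\Xi=Q-\mu(r+\gamma)^2$. If $w\ne0$, this is $w^2$ times the left side of (2.6) at $(r/w,\gamma/w)$, so $\Xi\le0$. The case $w=0$ follows by continuity.

6. On $Z$ we have $w=d=0$. By (2.5),
$$\Xi\le\tfrac14g^2-\mu(g-\theta r)^2-0.4r^2\le0.$$
The last step is Cauchy–Schwarz, since $1/\mu+\theta^2/0.4<4$.

7. At the index $0$ we have $w=t$ and $d=0$. By (2.5),
$$\Xi=Q\le\Big(\frac{R^2}{0.4}+\frac{\nu^2}{0.02}-\kappa R\Big)t^2\le5t^2.$$

Thus $\Psi^++0.4\mathcal R(w)\le\Psi+5t^2$.

Since $\|d\|\le\|u-x^*\|\le\|w\|$, we have $\|h^+\|\le2\|w\|$, and Lemma 3.2 gives $\Psi^+\le20\|w\|^2$. By (3.2), $0.4\mathcal R(w)\ge\varepsilon\Psi^+/110$. Therefore
$$\Big(1+\frac\varepsilon{110}\Big)\Psi^+\le\Psi+5t^2.$$
We iterate this inequality and apply Lemma 3.2 at both ends:
$$0.3\|x^*-x^k\|^2\le5\Big(1+\frac\varepsilon{110}\Big)^{-k}\big(\|x^*-x^0\|^2+t^2\big)+\frac{550\,t^2}{\varepsilon}.$$
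Now $\varepsilon<1$, $\;t^2\le6.4\,\mathcal E^2/\varepsilon$ and $555\cdot6.4/0.3<110^2$, so (3.1) follows.

If $e=0$, then $x^k\to x^*$. For all large $k$ we then have $\operatorname{supp}x^*\subseteq\operatorname{supp}x^k$, and the next estimation and pruning steps return $x^*$. □

Theorem 3.1 controls the error over many iterations. For small RIC we also have a fast contraction at every iteration.

**Proposition 3.6** *Let $x^0=0$, $\;\delta=\delta^{\rm pw}<1$ and $C_\delta=\sqrt{1+4\delta^2/(1-\delta)^2}$. Then for all $k\ge0$,*
$$\|x^*-x^{k+1}\|\le\frac{2\delta C_\delta}{\sqrt{1-\delta}}\|x^*-x^k\|+\frac{\sqrt2C_\delta+2}{\sqrt{1-\delta}}\|e\|.$$
*The two coefficients are at most $(0.22,\,3.7)$ for $\delta\le0.1$, and at most $(0.7,\,4.3)$ for $\delta\le0.25$.*

**Proof** We follow the scheme of [4], with an additional bound for the proxy on $T=\operatorname{supp}x^k$. Here we work in $\mathbf R^n$, with $h=x^*-x^k$, $\;g=A^T(Ah+e)$ and $w=x^*-u$.

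For $k\ge1$, let $d^-$ be the part removed by the pruning that produced $x^k$. The normal equations of that iteration give $g_T=(A^TAd^-)_T$ and $\|Ad^-\|\le\|Ah+e\|$. Since $d^-$ vanishes on $T$,
$$\|g_T\|\le\delta\|d^-\|\le\frac{\delta}{\sqrt{1-\delta}}\big(\sqrt{1+\delta}\,\|h\|+\|e\|\big).$$
The resulting bound on $g_T$ also holds for $k=0$, when $T=\emptyset$. Moreover,
$$\|g_M\|\le\|g_{\Omega\setminus S}\|,\qquad\|(g-h)_{S\cup\Lambda}\|\le\delta\|h\|+\sqrt{1+\delta}\,\|e\|.$$
As $h$ vanishes outside $S\cup T$, these bounds and Minkowski's inequality give
$$\|x^*_M\|\le\|(g-h)_M\|+\|g_{\Omega\setminus S}\|\le\sqrt2\big(\|(g-h)_{S\cup\Lambda}\|^2+\|g_T\|^2\big)^{1/2}\le\frac{2\delta\|h\|+\sqrt2\|e\|}{\sqrt{1-\delta}}.$$
From $w_\Lambda=-A_\Lambda^\dagger(Ax^*_M+e)$ we obtain
$$\|w_\Lambda\|\le\frac\delta{1-\delta}\|x^*_M\|+\frac{\|e\|}{\sqrt{1-\delta}}.$$
Finally $\|u-x^{k+1}\|\le\|u-x^*_\Lambda\|=\|w_\Lambda\|$, so
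$$\|x^*-x^{k+1}\|\le\big(\|x^*_M\|^2+4\|w_\Lambda\|^2\big)^{1/2}\le C_\delta\|x^*_M\|+\frac{2\|e\|}{\sqrt{1-\delta}}.\qquad\square$$

**Remark 3.7** We have not used [1, Lemma 3.2]. That lemma bounds $\|h_{\Omega^c}\|$ by $O(\delta)\|h\|+O(\|e\|)$, using only that $h$ is a difference of two piecewise sparse vectors. This information is not enough: take $A=I$, $e=0$ and an $h$ with $2s$ nonzero entries. Proposition 3.6 gives an independent proof of (2.1), on a larger range.

## 4. Examples showing sharpness

**Theorem 4.1** *Let $N\ge2$, $\;\max_is_i\ge3$ and $\delta>\delta_*$. There are pieces $D_1,\dots,D_N$, a matrix $A$ with $m<n$ and $\delta^{\rm pw}\le\delta_{3s}\le\delta$, and a piecewise sparse $x^*$ with the following property. For $b=Ax^*$ and $x^0=0$, and under every rule for ties, P_OMP gives $x^k=x^2\ne x^*$ for all $k\ge2$.*

We first obtain a false fixed point from the optimality conditions for $\delta_*$. Let $\mathbf 1_j$ denote the $j$-th coordinate vector.

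**Example 4.2** (A fixed point at the threshold). The function $K$ in (2.7) is a strictly concave quadratic in $(\alpha,\beta,c)$, so its maximum is a smooth function of $(\nu,\Gamma)$. By Lemma 2.3, this maximum has an interior minimum equal to zero. Hence $K=\partial_\nu K=\partial_\Gamma K=0$ at the maximizer, which is given by
$$(\alpha,\beta)=(\alpha_*,\beta_*),\qquad c=\frac{(1-\mu)(\alpha+\beta)}{1-\nu}>0,\qquad\zeta=\mu(\alpha+\beta)>0.$$
The two derivative conditions read
$$a\nu+\beta(\kappa-\alpha)=\kappa\zeta c,\qquad a+2\alpha\beta-4\kappa c^2=\frac{\Delta^2}{\Gamma^2}(a-2\alpha\beta).\tag{4.1}$$
By (2.4), $a-2\alpha\beta>0$. So we may define $\ell>p>0$ by
$$\kappa(\ell+p)^2=a-2\alpha\beta,\qquad\ell-p=\frac\Delta\Gamma(\ell+p).$$
Put $W=2c^2+p^2+\ell^2$ and $\omega=p\ell-c^2$. Then (4.1) gives
$$\kappa W=a,\qquad\kappa\omega=-\alpha\beta,\qquad\nu W+\beta-\zeta c=-\omega.\tag{4.2}$$
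Each of the last two terms of (2.7) equals $\kappa\Delta(\ell^2-p^2)/4$. With (4.2), the equation $K=0$ becomes
$$\nu^2W+\beta^2+\zeta^2-2\nu\zeta c=\Delta(c^2+\ell^2).\tag{4.3}$$

In $\mathbf R^5$ set
$$x^*=(1,0,0,p+\ell,0),\qquad u=(0,c,c,\ell,\ell),\qquad x=(0,c,0,0,\ell).$$
Let $w=x^*-u$ and $d=u-x$, and define
$$\hat w=\alpha\mathbf 1_1-w,\qquad\hat d=\nu(w-\mathbf 1_1)+\beta\mathbf 1_1+\zeta\mathbf 1_3.$$
Here $\|w\|^2=1+W$ and $\langle w,d\rangle=\omega$. Equations (4.2) and (4.3) give
$$\|\hat w\|^2=\Delta\|w\|^2,\quad\|\hat d\|^2=\Delta\|d\|^2,\quad\langle\hat w,\hat d\rangle=\Delta\langle w,d\rangle,\quad\langle\hat w,d\rangle=\langle w,\hat d\rangle.$$
The two spaces $V_\pm=\operatorname{span}\{\delta_*w\pm\hat w,\ \delta_*d\pm\hat d\}$ are therefore orthogonal. Let $E$ act as $\pm\delta_*$ on $V_\pm$, and as zero on the orthogonal complement of their sum. Then $E$ is symmetric, $\|E\|\le\delta_*$, $\;Ew=\hat w$ and $Ed=\hat d$.

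Take $A=(I+E)^{1/2}$ and $b=Ax^*$. Since $A^TAw=\alpha\mathbf 1_1$, the vector $u$ is the least-squares solution on $\{2,3,4,5\}$. The proxy at $x$ is
$$g=A^TA(w+d)=(\alpha+\beta,\ -\nu c,\ \alpha+\beta,\ \ell+\nu p,\ -\nu\ell),$$
and $\nu c<(1-\nu)c<\alpha+\beta$. Take the pieces $\{1,2,3\}$ and $\{4,5\}$, each of sparsity one. For a suitable resolution of the ties, $x\ne x^*$ is a fixed point of P_OMP.

**Proof of Theorem 4.1** We may assume that $\delta<1$ and $s_2\ge3$.

*Removing the ties.* In Example 4.2, multiply columns $3$ and $4$ of $A$ by $1+\sigma$, and divide $x_4^*$ by $1+\sigma$. This leaves $b$ unchanged, divides $u_3,u_4$ by $1+\sigma$, and multiplies $g_3,g_4$ by $1+\sigma$. For small $\sigma>0$, the new Gram matrix $G_5$ satisfies $\|G_5-I\|<\delta$, and
$$u_2>u_3>0,\qquad u_5>u_4>0,\qquad g_3>\max\{|g_1|,|g_2|\},\qquad g_4>0.\tag{4.4}$$

*Reaching the fixed point from zero.* We first treat $N=2$ and $(s_1,s_2)=(1,3)$. Let $0<\xi<1/3$ be small. Choose vectors $a_1,\dots,a_6,a'\in\mathbf R^7$ whose Gram matrix is $G_5\oplus I_2$, except that
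$$\langle a_6,a_2\rangle=\langle a_6,a_4\rangle=\langle a_6,a_5\rangle=\langle a',a_3\rangle=\xi.$$
Put $a_7=a'+\xi(a_2+a_4+a_5)$ and $A=[a_1,\dots,a_7]$. For small $\xi$ we have $\|A^TA-I\|<\delta$. Take $D_1=\{1,2,3\}$ and $D_2=\{4,5,6,7\}$, and extend the signal by $x_6^*=L^2$ and $x_7^*=L$. We fix $\xi$ first and then take $L$ large.

The first proxy is
$$L^2(0,\xi,0,\xi,\xi,1,3\xi^2)+O(L),$$
so the first merged set is $\{2,4,5,6\}$. The vector $a'$ is orthogonal to these four columns. Hence
$$x^1=L^2\mathbf 1_6+\xi L(\mathbf 1_2+\mathbf 1_4+\mathbf 1_5)+O(1),$$
with support exactly $\{2,4,5,6\}$, and the residual is $La'+O(1)$. The second proxy is $L(0,0,\xi,0,0,0,1)+O(1)$. Thus the second merged set is $\Lambda_*=\{2,\dots,7\}$.

The least-squares solution on $\Lambda_*$ is $L^2\mathbf 1_6+L\mathbf 1_7+u^\xi$, where $u^\xi$ does not depend on $L$ and tends to $(u,0,0)$ as $\xi\to0$. By (4.4), pruning keeps $\{2,5,6,7\}$. The resulting proxy also does not depend on $L$, and tends to $(g,0,0)$. So index $3$ is selected in $D_1$. Index $4$ has a larger proxy than indices $6$ and $7$, so it is among the three selected in $D_2$. The merged set is again $\Lambda_*$. Therefore $x^k=x^2$ for all $k\ge2$, and this vector has first entry $0\ne x_1^*$.

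*General sparsity patterns.* Let $V$ be the isometry that replaces each of the first three coordinates by $s_1$ equal coordinates, scaled by $s_1^{-1/2}$. Use the signal $Vx^*$ and the Gram matrix $I+V(A^TA-I)V^T$. Since the comparisons in the first piece are strict, whole groups of copies are selected and pruned. The iterates are then $Vx^k$.

Next add $s_2-3$ columns to the second piece, and $s_i$ columns for each piece $i\ge3$. Take them orthonormal, orthogonal to all previous columns, and with signal entries $L^3$. They are selected in the first iteration and never pruned, and their proxies vanish afterwards. On the old coordinates the merged sets are unchanged.

Finally, to obtain $m<n$, take the direct sum of this square matrix with any matrix that has more columns than rows and $\delta_{3s}\le\delta$. A sufficiently large normalized Gaussian matrix has this property with high probability. Assign the new columns to the first piece, with zero signal entries. Their proxies are always zero, so they are never selected. □

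## 5. Conclusion and discussion

P_OMP recovers all piecewise sparse signals robustly when its piecewise RIC of order $(3s_1,\dots,3s_N)$ is below $\delta_*=0.6303\ldots$. For $N\ge2$ and $\max_is_i\ge3$, this is the exact threshold, both for the piecewise RIC and for the ordinary constant $\delta_{3s}$. The obstruction is a fixed point at which one piece never selects a true index, while another selects a true index and prunes it at every iteration.

We have not decided the endpoint $\delta^{\rm pw}=\delta_*$, and the constants $5$ and $110$ in (3.1) are not optimized. For the remaining sparsity patterns, including $N=1$, Theorem 3.1 holds but we do not claim that it is sharp. The construction in Section 4 uses different selection levels in two pieces, so the threshold for a single piece may be larger.
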